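# Course Recommendation of MOOC with Smooth Contexts: A Minimax Online Learning Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Hou, Zhou, Xu and Wu model course recommendation as a contextual bandit on binary course trees. Their regret bound has order $T^{(e+1)/(e+2)}$ up to logarithms, with $e=d_C+1+d_X/\alpha$. Here $d_C$ and $d_X$ are the course and context dimensions, and $\alpha$ is the smoothness in the context. Known methods improve this by exploiting either a small near-optimality dimension $d_0$ or smoothness $\alpha>1$. This paper determines what the two give together. We propose an algorithm that attains**

$$e=d_0+\frac{d_X}{\alpha}+\Big(1-\frac2\alpha\Big)_+\min\Big\{d_C-d_0,\frac{d_X}2\Big\}$$

**for arbitrary contexts, without knowing $d_0$. A lower bound matches it for all values of the four parameters, within a factor $\ln T$. In particular, smoothness beyond order two does not improve the exponent once $d_C-d_0\ge d_X/2$.**

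***Index Terms*—MOOC, contextual bandits, hierarchical bandits, near-optimality dimension, minimax regret**

## I. Introduction

A MOOC platform must learn which of many courses suits each student, and it receives feedback only on the courses it recommends. Hou et al. [1] address this with the Contextual Hierarchical Tree (CHT) algorithm. Write

$$\gamma(e)=\frac{e+1}{e+2},$$

and call $e$ the *effective dimension* of a regret bound of order $T^{\gamma(e)}$, up to logarithms. The main theorem of [1] has effective dimension $d_C+1+d_X/\alpha$.

Two properties can make learning faster. Few courses may be nearly optimal for any one student, so most of the tree can be ignored. Rewards may also vary smoothly between students, so feedback can be shared over large regions of contexts. For $\alpha>1$ these gains conflict. A polynomial is accurate to $\varepsilon$ on a cube of side $\varepsilon^{1/\alpha}$, but the reward can change by much more than $\varepsilon$ on that cube. Students in one cube may therefore need very different courses.

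In this paper we resolve the conflict by counting those courses. The optimal reward is a maximum of smooth functions, so it is approximately convex after a quadratic is added. This limits how often the nearly optimal courses can change. Theorem 1 gives the resulting regret bound, and Theorem 3 shows that its exponent is optimal. Whenever $\alpha>1$ and $d_0<d_C$, the exponent is strictly smaller than those of both contextual zooming and local polynomial learning on a fixed set of courses.

As in [1], each student type may have its own tree. We also study the special case of one shared tree. There we determine the exponent except in one fractional range, described in Section V.

## II. Related Work

Zooming [2] and HOO [3] replace the dimension of the arm space by that of the nearly optimal arms; see [4] for recent refinements. Lu et al. [5] treat contexts by uniform discretization. Slivkins' contextual zooming [6] is the closest earlier result. Under a two-sided Lipschitz condition on courses, it gives effective dimension $d_0+d_X/\min\{\alpha,1\}$. We therefore claim no new exponent for $\alpha\le1$. The conversion theorem of Akhavan et al. [7] also concerns that range.

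Higher smoothness is exploited by Hu et al. [8] for finitely many arms and by Liu et al. [9] without contexts. Applying local polynomials and misspecified linear bandits [10] to a fixed net of courses gives the baseline $d_C+d_X/\alpha$, with no gain from $d_0$. Akhtar [11] obtains the corresponding exponent for one-dimensional arms whose gaps drift in time with smoothness at most two. Chen and Gallego [12] reach effective dimension $d_X/2$ for one-dimensional actions with a unique, approximately quadratic peak. We assume neither uniqueness nor curvature of the peak.

Several of our tools are borrowed. Elimination in stages of increasing precision comes from Auer [13], and its robustness to misspecification from Takemura et al. [14]. Grouping points by position plus slope is the idea behind the convex approximation theorems of Dudley [15] and Bronshtein and Ivanov [16], here in Minty's parametrization [17]. Theorem 2 uses a discrete Remez inequality of the kind proved by Yomdin [18]. The change of measure in Theorem 3 follows [19]. Our contributions are the counts of nearly optimal courses across contexts, the resulting exponents, and the instances that attain them.

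## III. Problem Formulation

### A. System Model

At each time $t=1,\dots,T$, a student arrives with context $x_t\in\mathcal X=[0,1]^{d_X}$. The context may depend on the past. The system recommends $c_t\in\mathcal C$ and observes a reward $r_t\in[0,1]$ with conditional mean $u(x_t,c_t)$.

### B. Context Model for Individualization

The context space is partitioned into $n_T^{d_X}$ equal cubes, called *types*. The slicing number $n_T$ is given, and each type comes with a course tree. The choice $n_T=1$ means that all students share one tree.

### C. Course Model for Recommendation

Each tree has root $\mathcal C$ at depth $0$. Every node is the disjoint union of its two children. A child may be empty, and empty nodes are ignored. A dissimilarity $D^x(c,c')\ge0$, with $D^x(c,c)=0$, is given for every context.

**Assumption 1 (Diameter).** *There are $k_1\ge1$ and $m\in(0,1)$ such that $D^x(c,c')\le k_1m^h$ whenever $c,c'$ share a node of depth $h$ in the tree of the type of $x$.*

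This is the upper half of Assumption 1 in [1]; we do not impose its lower half. A prerequisite cluster of [1] stays in one node at every depth, so its courses have zero dissimilarity. We treat each cluster as a single course, as do the experiments of [1].

We define the course dimension by $d_C=\ln2/\ln(1/m)$, so that $2^h=m^{-hd_C}$. For a Euclidean cube bisected along each coordinate in turn, this is the usual dimension.

### D. The Regret of Learning

Assume that every context has an optimal course. The *gap* and the regret are

$$\Delta(x,c)=\max_{c'}u(x,c')-u(x,c),\qquad R(T)=\sum_{t=1}^T\Delta(x_t,c_t).$$

This regret has the same expectation as the one in [1].

**Assumption 2 (Smoothness).** *Let $\alpha>0$, $L\ge1$ and $s=\lceil\alpha\rceil-1$.*

*(a) Each $u(\cdot,c)$ has continuous partial derivatives up to order $s$, bounded by $L$ in absolute value. Its Taylor polynomial of degree $s$ at $x$ has error at most $L\|x-x'\|^\alpha$ at $x'$.*

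*(b) For all $x,c,c'$,*
$$u(x,c)-u(x,c')\le\max\{\Delta(x,c),D^x(c,c')\}.$$

Part (b) is the weak Lipschitz condition of [1], [3]. For $\alpha\le1$, part (a) is the condition $|u(x,c)-u(x',c)|\le L\|x-x'\|^\alpha$ of [1]. For $\alpha>1$ that condition forces rewards to be constant in $x$, and (a) is its standard, weaker replacement.

**Assumption 3 (Near-optimality dimension).** *There are $C_0\ge1$ and $d_0\in[0,d_C]$ such that, for every $x$ and $h$, at most $C_0m^{-hd_0}$ nodes of depth $h$ in the tree of $x$ contain a course with $\Delta(x,c)\le k_1m^h$.*

Assumption 3 always holds with $d_0=d_C$ and $C_0=1$, so it excludes no instance.

Below, $C$ denotes a constant that may change between occurrences. It depends only on $d_X$ and the parameters of these assumptions.

## IV. Polynomial Contextual Hierarchical Tree

This section presents the algorithm, PCHT, and bounds its regret. We begin with notation. Put

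$$p=\binom{d_X+s}{s},\quad \ell=2p\ln(1+T),\quad b=4Ld_X^{\alpha/2}\sqrt\ell,\quad w_h=\frac{m^h}{b}.$$

Let $\sigma_h$ be the largest number of the form $1/(in_T)$, $i\in\mathbb N$, that is at most $w_h^{1/\alpha}$. Then $\sigma_h^{-1}\le n_T+w_h^{-1/\alpha}$. Subdividing the types into cubes of side $\sigma_h$ gives a partition $\mathcal Q_h$. For $Q\in\mathcal Q_h$ with lowest corner $x_Q$, let $\phi(x)\in[0,1]^p$ list the monomials of degree at most $s$ in $(x-x_Q)/\sigma_h$.

Fix a representative course $c_{\mathcal N}$ in every node $\mathcal N$.

**Record and Reward Estimate.** A *record* of depth $h$ is a pair $(Q,\mathcal N)$, where $Q\in\mathcal Q_h$ and $\mathcal N$ has depth $h$ in the tree of $Q$. It stores some of the observations $(x_i,r_i)$ of $c_{\mathcal N}$ in $Q$. Summing over these observations, define

$$V=I+\sum_i\phi(x_i)\phi(x_i)^\top,\qquad \hat u(x)=\phi(x)^\top V^{-1}\sum_i\phi(x_i)r_i .$$

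**Readiness.** The node $\mathcal N$ is *ready* at $x\in Q$ if this record satisfies $\|\phi(x)\|_{V^{-1}}\le w_h$, where $\|v\|_{V^{-1}}^2=v^\top V^{-1}v$.

For each student, PCHT descends from the root until it meets a node that is not ready.

```
Require: T, α, L, k_1, m and the course trees.
1: for t = 1, ..., T do
2:    Observe x_t; h ← 0; make the root of its tree the only active node
3:    while every active node is ready at x_t do
4:       Discard the active nodes whose estimate at x_t is more
            than 3 k_1 m^h below the largest active estimate
5:       Replace the remaining nodes by their children; h ← h + 1
6:    end while
7:    Recommend the representative of an active node that is not ready
8:    Add (x_t, r_t) to that node's record, and to no other record
9: end for
```
Fig. 1: Pseudocode for PCHT

The descent always stops, because $\|\phi(x)\|^2_{V^{-1}}\ge1/(1+pT)$ while $w_h\to0$. The algorithm does not use $d_0$ or $C_0$.

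**Theorem 1.** *Let Assumptions 1–3 hold, and put*

$$\kappa=d_0+\frac{d_X}{\alpha}+\Big(1-\frac2\alpha\Big)_+\min\Big\{d_C-d_0,\frac{d_X}2\Big\}.\tag{1}$$

*If $T\ge2$ and $n_T\le T^{1/(\alpha(\kappa+2))}$, then PCHT satisfies*

$$\mathbb E[R(T)]\le C\,T^{\frac{\kappa+1}{\kappa+2}}\ln T .$$

The proof uses four lemmas. The first two describe the behaviour of the algorithm. The other two count the records it can use.

**Lemma 1.** *A record of depth $h$ receives at most $\ell/w_h^2$ observations. With probability at least $1-1/T$, at all times, every node of depth $h$ that is ready at $x$ satisfies $|\hat u(x)-u(x,c_{\mathcal N})|\le m^h$.*

*Proof.* We have $\det V\le(\operatorname{tr}V/p)^p\le(1+T)^p$. Each new observation multiplies $\det V$ by $1+\|\phi\|^2_{V^{-1}}>1+w_h^2\ge e^{w_h^2/2}$. This proves the first claim.

We use the following case of [20, Theorem 1]. Let $X_t$ be predictable vectors, and let $\eta_t$ be conditionally $\frac12$-sub-Gaussian. Put $V_t=I+\sum_{i\le t}X_iX_i^\top$. With probability at least $1-\delta$, for all $t$,

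$$\Big\|\sum_{i\le t}\eta_iX_i\Big\|^2_{V_t^{-1}}\le\tfrac14\ln\det V_t+\tfrac12\ln\tfrac1\delta .$$

Take $\eta_t=r_t-u(x_t,c_t)$ and $\delta=T^{-2}$. Number the records in order of first use. For each $k\le T$, let $X_t=\phi(x_t)$ when round $t$ uses record $k$, and $X_t=0$ otherwise. These vectors are determined before $r_t$ is seen. A union bound shows that, with probability at least $1-1/T$, the noise sum $S=\sum_i\eta_i\phi(x_i)$ of every record always satisfies $\|S\|_{V^{-1}}\le\sqrt\ell$.

On $Q$, Assumption 2(a) gives $u(x,c_{\mathcal N})=\theta^\top\phi(x)+\chi(x)$, with $\|\theta\|\le L\sqrt p$ and $|\chi|\le Ld_X^{\alpha/2}w_h$. Hence

$$\hat u(x)-u(x,c_{\mathcal N})=\phi(x)^\top V^{-1}\Big(S+\sum_i\chi(x_i)\phi(x_i)-\theta\Big)-\chi(x).$$

Every matrix $\Phi$ satisfies $\Phi(I+\Phi^\top\Phi)^{-1}\Phi^\top\preceq I$. Together with the first claim, this gives

$$\Big\|\sum_i\chi(x_i)\phi(x_i)\Big\|_{V^{-1}}\le\Big(\sum_i\chi(x_i)^2\Big)^{1/2}\le Ld_X^{\alpha/2}\sqrt\ell .$$

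At a ready node, each of the four error terms is therefore at most $bw_h/4=m^h/4$. □

**Lemma 2.** *Put $A=12k_1/m$. On the event of Lemma 1, every course in an active node of depth $h$ has gap at most $Am^h$ at $x_t$.*

*Proof.* The claim is trivial for $h=0$. Suppose that the node containing a fixed optimal course is active at depth $h$, and that the descent continues.

By Assumption 2(b), the representative of this node has gap at most $k_1m^h$. Its estimate is thus at most $2k_1m^h$ below the optimal reward. No estimate exceeds the optimal reward by more than $k_1m^h$. So this node is kept, and by induction the optimal course is never discarded.

The representative of any kept node has gap at most $(2+3+1)k_1m^h$. By Assumption 2(b), all courses in that node have gap at most $12k_1m^h=Am^{h+1}$. □

**Lemma 3.** *Let $\rho\ge m^h$. At any context $x$, at most $2C_0\rho^{d_C-d_0}m^{-hd_C}$ nodes of depth $h$ contain a course of gap at most $\rho$.*

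*Proof.* For $\rho\ge1$, use the total count $2^h$. Otherwise take the largest $g\le h$ with $m^g\ge\rho$, so that $m^g\le\rho/m$. The nodes in question have at most $C_0m^{-gd_0}$ ancestors at depth $g$. Their number is at most

$$C_0m^{-gd_0}2^{h-g}=C_0m^{g(d_C-d_0)}m^{-hd_C}.$$

Now use $m^{-(d_C-d_0)}\le2$. □

The next lemma is the main step. It reduces near-optimality at all contexts to near-optimality at a small number of them.

**Lemma 4.** *Let $\beta=\min\{\alpha,2\}$ and $0<\rho\le1$. The pairs $(x,c)$ with $\Delta(x,c)\le A\rho$ can be divided into at most*

$$C\big(\sigma_h^{-d_X}+\rho^{-d_X/\beta}\big)$$

*groups with the following property. If $(x,c)$ and $(x',c')$ are in one group, then $x,x'$ lie in one cube of $\mathcal Q_h$, and $\Delta(x',c)\le C\rho$.*

*Proof.* Put $\delta=\rho^{1/\beta}$. We first form $C\delta^{-d_X}$ groups in which $\|x-x'\|\le C\delta$ and $\Delta(x',c)\le C\rho$.

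If $\alpha\le1$, group by the cube of side $\delta$ containing $x$. This works because $|\Delta(x,c)-\Delta(x',c)|\le2L\|x-x'\|^\alpha$.

Now let $\alpha>1$ and $L'=d_XL$. The first-order Taylor error of each reward is at most $L'\|x-x'\|^\beta$. Define

$$\Lambda=\frac{4L'\rho}{\delta^2}\ge4L',\qquad z(x,c)=x+\frac{\nabla_xu(x,c)}{\Lambda}\in[-1,2]^{d_X}.$$

Group the pairs by the cube of side $\delta$ containing $z(x,c)$.

Take two pairs in one group, with gradients $v,v'$ and points $z,z'$. Put $\xi=\|x-x'\|/\delta$. Then

$$\langle v-v',x-x'\rangle=\Lambda\langle z-z',x-x'\rangle-\Lambda\|x-x'\|^2\le4L'\rho\big(\sqrt{d_X}\,\xi-\xi^2\big).$$

The optimal rewards cancel in the following identity, and $\xi^\beta\le1+\xi^2$. Hence

$$\begin{aligned}
\Delta(x',c)+\Delta(x,c')&=\Delta(x,c)+\Delta(x',c')+[u(x,c)-u(x',c)]+[u(x',c')-u(x,c')]\\
&\le2A\rho+\langle v-v',x-x'\rangle+2L'\rho(1+\xi^2)\\
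&\le2A\rho+2L'\rho\big(1+2\sqrt{d_X}\,\xi-\xi^2\big).
\end{aligned}$$

The left side is nonnegative, so $\xi\le C$. The right side is at most $2A\rho+2L'\rho(1+d_X)$, so $\Delta(x',c)\le C\rho$.

Finally, the contexts of one group meet at most $C(1+\delta/\sigma_h)^{d_X}$ cubes of $\mathcal Q_h$. Split each group according to these cubes. □

*Proof of Theorem 1.* Let $M_h$ count the records $(Q,\mathcal N)$ of depth $h$ with $\Delta(x,c_{\mathcal N})\le Am^h$ for some $x\in Q$. On the event of Lemma 1, only these records are used. Each contributes regret at most $Am^h\ell/w_h^2\le C\ell^2m^{-h}$. Thus, for every $\varepsilon>0$,

$$\mathbb E[R(T)]\le1+AT\varepsilon+C\ell^2\sum_{h:\,m^h\ge\varepsilon}M_hm^{-h}.\tag{2}$$

Choose one witnessing pair $(x,c_{\mathcal N})$ for each counted record, and apply Lemma 4 with any $\rho\in[m^h,1]$. The records in one group have the same cube, so they correspond to distinct nodes of one tree. Their representatives all have gap at most $C\rho$ at a single context. Lemma 3 now gives

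$$M_h\le C\big(\sigma_h^{-d_X}+\rho^{-d_X/\beta}\big)\,m^{-hd_0}\Big(\frac{\rho}{m^h}\Big)^{d_C-d_0}.\tag{3}$$

Put $\varepsilon_0=T^{-1/(\kappa+2)}$ and $\varepsilon=\ell\varepsilon_0$. For $m^h\ge\varepsilon$ we have $w_h\ge\varepsilon_0/C$, and hence $\sigma_h^{-1}\le C\varepsilon_0^{-1/\alpha}$. There are two cases.

- If $\alpha\le2$ or $d_C-d_0\ge d_X/2$, then $\kappa=d_0+d_X/\beta$. Take $\rho=m^h$.
- Otherwise take $\rho=\max\{m^h,\varepsilon_0^{2/\alpha}\}$. Then $\rho^{-d_X/2}\le\varepsilon_0^{-d_X/\alpha}$ and $\rho/m^h\le\varepsilon_0^{-(1-2/\alpha)}$.

In both cases (3) gives $M_h\le C\varepsilon_0^{-\kappa}$. By (2),

$$\mathbb E[R(T)]\le1+A\ell T\varepsilon_0+C\ell\varepsilon_0^{-\kappa-1}\le C\ell\,T^{\gamma(\kappa)}.\qquad\square$$

For $\alpha\le2$, Theorem 1 gives $\kappa=d_0+d_X/\alpha$, so both gains are obtained in full. For $\alpha\ge2$ and $d_C-d_0\ge d_X/2$, it gives $\kappa=d_0+d_X/2$.

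The condition on $n_T$ allows $n_T=1$. It also allows the value at which the context error $n_T^{-\alpha}$ of CHT equals the per-round regret rate in [1].

When all students share a tree, the same algorithm satisfies a second bound. It is stronger than Theorem 1 if $\alpha>2$ and $0<d_C-d_0<1/2$.

**Theorem 2.** *Let Assumptions 1–3 hold with $n_T=1$, and put*

$$\kappa_1=\max\Big\{d_0+\frac{d_X}\alpha,\ d_C+\frac{d_X-1}\alpha\Big\}.$$

*For every $\eta>0$, PCHT satisfies $\mathbb E[R(T)]\le C_\eta T^{\gamma(\kappa_1)+\eta}$.*

*Proof.* Consider the zeros in $\mathcal X$ of a nonzero polynomial of degree at most $s$. By Wongkew's theorem [21], their $\delta$-neighbourhood has volume at most $C\delta$ for $\delta\le\sqrt{d_X}$. So if $\mathcal X$ is cut into $J^{d_X}$ equal closed subcubes, the zeros meet at most $C_1J^{d_X-1}$ of them. Here $C_1$ does not depend on $J$.

Call a set $\mathcal S$ of subcubes *large* if it has more than $C_1J^{d_X-1}$ members. For such a set, the function $\pi\mapsto\max_{B\in\mathcal S}\min_B|\pi|$ is continuous and homogeneous. It is positive on nonzero polynomials of degree at most $s$. Compactness gives

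$$\max_{\mathcal X}|\pi|\le C_J\max_{B\in\mathcal S}\min_B|\pi|.\tag{4}$$

By rescaling, (4) holds in every cube.

Fix $h$. A node of depth $h$ *occurs* in a cube if its representative has gap at most $Am^h$ somewhere in that cube. Let $I_i$ be the total number of occurrences in the closed grid cubes of side $J^{-i}$.

Suppose that $J^{-i\alpha}\ge m^h$, and fix one such cube. The *pattern* of a node is the set of those $J^{d_X}$ subcubes in which it occurs. Let two nodes have the same large pattern, and let $f$ be the difference of their representatives' mean rewards.

Each subcube of the pattern has a point where $f\ge-Am^h$ and a point where $f\le Am^h$. By continuity, it has a point where $|f|\le Am^h$. On the whole cube, $f$ is within $CJ^{-i\alpha}$ of a polynomial of degree at most $s$. Thus (4) gives $|f|\le C_JJ^{-i\alpha}$ on the cube.

All nodes with a given large pattern therefore have representatives of gap at most $C_JJ^{-i\alpha}$ at one common context. Lemma 3 counts them. There are at most $2^{J^{d_X}}$ patterns, so

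$$I_{i+1}\le C_1J^{d_X-1}I_i+C_JJ^{i(d_X-\alpha(d_C-d_0))}m^{-hd_C}.$$

Put $\mu=\alpha(\kappa_1-d_C)=\max\{d_X-1,\ d_X-\alpha(d_C-d_0)\}$. Fix $J\ge2$ with $J^{\alpha\eta}\ge C_1$. Since $I_0\le m^{-hd_C}$, the recursion gives

$$I_i\le C_\eta J^{i(\mu+\alpha\eta)}m^{-hd_C}$$

up to and including the first $i$ with $J^{-i\alpha}<m^h$. For that $i$, we have $I_i\le C_\eta m^{-h(\kappa_1+\eta)}$, and each grid cube meets at most $Cb^{d_X/\alpha}$ cubes of $\mathcal Q_h$. Hence

$$M_h\le C_\eta b^{d_X/\alpha}m^{-h(\kappa_1+\eta)}.$$

Apply (2) with $\varepsilon=T^{-1/(\kappa_1+2)}$. □

## V. Optimality Results

We now give lower bounds and compare the resulting rates. Define

$$\kappa_2=\max_{j\in\{0,\dots,d_X\}}\Big\{\min\Big(d_C,\ d_0+\frac j2\Big)+\frac{d_X-j}\alpha\Big\}.\tag{5}$$

**Theorem 3.** *Fix $d_X\ge1$, $\alpha>0$, $d_C>0$ and $d_0\in[0,d_C]$. There are constants $L,k_1,C_0$ and $c_*>0$ such that, for every large $T$ and every algorithm, the following instances satisfying Assumptions 1–3 exist.*

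*(a) An instance with $n_T=1$ and $\mathbb E[R(T)]\ge c_*T^{\gamma(\kappa_2)}$.*

*(b) An instance with $n_T\le T^{1/(\alpha(\kappa+2))}$ and $\mathbb E[R(T)]\ge c_*T^{\gamma(\kappa)}$.*

*Both have i.i.d. contexts and Bernoulli rewards.*

### A. Hard Instances

*Proof.* For $\alpha\le2$, part (b) follows from (a) by taking $j=0$ in (5). So assume $\alpha>2$ in (b). The implied constants below do not depend on $T$.

**Parameters.** In (a), let $e=\kappa_2$ and let $j$ attain the maximum in (5). In (b), let $e=\kappa$ and $j=d_X$. Let $H$ be the largest integer with

$$\varepsilon:=m^H\ge C_2T^{-1/(e+2)},$$

where $C_2\ge1$ is fixed later.

In (a), set $n_T=1$ and $g=0$. In (b), set $n_T=\lfloor\varepsilon^{-1/\alpha}\rfloor$, and let $g$ be the least integer with $m^{g/2}\le1/(100\sqrt{d_X}\,n_T)$. Since $\varepsilon n_T^2\to0$, we have $g\le H$ for large $T$.

Put $\tau=\min\{d_C-d_0,j/2\}$. If $\tau>0$, define

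$$\lambda=\frac{\tau}{jd_C},\qquad \zeta=2^{-j/(2\tau)}\le\frac12,\qquad q=\lfloor\lambda(H-g)\rfloor .$$

Note that $\zeta^\lambda=m^{1/2}$.

**Courses.** The *anchors* are the points of $[0,1]^j$ whose coordinates have the form

$$m^{g/2}(1-\zeta)\sum_{i=1}^qv_i\zeta^{i-1},\qquad v_i\in\{0,1\}.$$

If $\tau=0$, put $\lambda=q=0$ and take only the origin. In (b), replace this anchor set by its translates to the centres of all types.

Fixing the first $i$ digits confines a coordinate to an interval of length $m^{g/2}\zeta^i$. Different prefixes give intervals with disjoint interiors. Distinct anchors are therefore at least $\sqrt\varepsilon$ apart.

A *label* is a binary word with digits numbered $0,\dots,\lfloor\lambda_0H\rfloor$, where $\lambda_0=d_0/d_C$. There are $K\ge2$ labels, and $K\asymp\varepsilon^{-d_0}$. The courses are all pairs $(a,y)$ of an anchor and a label, together with one *safe* course of constant mean $1/2$.

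Let $Z=\varepsilon^{1/\alpha}\mathbb Z^{d_X-j}\cap[0,1]^{d_X-j}$. A *site* is a context $(a,z)$, with $a$ an anchor and $z\in Z$. The number $M$ of sites satisfies

$$MK\asymp n_T^{d_X}\,(m^g/\varepsilon)^\tau\,\varepsilon^{-(d_X-j)/\alpha}\,\varepsilon^{-d_0}\asymp\varepsilon^{-e}.\tag{6}$$

Contexts are drawn independently and uniformly from the sites.

**Rewards.** Give each site a hidden label $\omega_{a,z}$. Fix a smooth function $0\le\psi\le1$ on $\mathbb R^{d_X-j}$, supported in the ball of radius $1/3$, with $\psi(0)=1$. If $j=d_X$, then $Z$ is one point and $\psi=1$.

For $x=(\bar x,\tilde x)\in[0,1]^j\times[0,1]^{d_X-j}$, set

$$u(x,(a,y))=\frac12+\frac1{4d_X}\Big(\varepsilon\sum_{z\in Z}\mathbb I\{y=\omega_{a,z}\}\,\psi\Big(\frac{\tilde x-z}{\varepsilon^{1/\alpha}}\Big)-\|\bar x-a\|^2\Big).$$

The bumps have disjoint supports. All means lie in $[1/4,3/4]$, and the optimal mean lies in $[\frac12,\frac12+\frac{\varepsilon}{4d_X}]$. Hence

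$$\big|\,4d_X\Delta(x,(a,y))-\|\bar x-a\|^2\,\big|\le\varepsilon.\tag{7}$$

The derivatives of order $i$ of the bump term are $O(\varepsilon^{1-i/\alpha})$. To bound its Taylor error, use order $s+1$ at distances below $\varepsilon^{1/\alpha}$, and bound each term separately at larger distances. This verifies Assumption 2(a).

**Trees.** For a type $P$, call a course $(a,y)$ *local* if its anchor belongs to $P$, and *foreign* otherwise. In (a), all these courses are local. The first two levels of the tree separate the safe, local and foreign courses.

We will show that, for a large enough $k_1$, any two courses in a node of depth $h$ satisfy

$$u(x,c)-u(x,c')\le\max\{\Delta(x,c),k_1m^h\}\qquad(x\in P).\tag{8}$$

Define $D^x(c,c')$ as the infimum of $k_1m^h$ over the depths at which $c,c'$ share a node. Assumptions 1 and 2(b) then follow. For $h\le2$, (8) holds once $k_1\ge m^{-2}$.

*Local courses.* Release digit $i$ of each anchor coordinate at depth $g+\lceil i/\lambda\rceil$. Release label digit $0$ at depth $0$, and label digit $i\ge1$ at depth $\lceil i/\lambda_0\rceil$. At each depth from $2$ on, split all local nodes on the earliest released unused digit. If there is none, give each node one empty child.

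Since $\lambda_0+j\lambda\le1$, any $k$ consecutive depths release at most $k+j+2$ digits. Each digit therefore waits $O(1)$ levels. Local nodes are singletons from depth $H+O(1)$ on. At earlier depths, $\varepsilon=O(m^h)$, and the anchors within a node are $O(m^{h/2})$ apart.

For two courses in such a node, with anchors $a,a'$, we obtain

$$4d_X\big(u(x,c)-u(x,c')\big)\le\varepsilon+\tfrac12\|\bar x-a\|^2+3\|a-a'\|^2 .$$

By (7), $u(x,c)-u(x,c')\le\frac12\Delta(x,c)+O(m^h)$. This implies (8).

By (7) again, a gap of at most $k_1m^h$ forces $\|\bar x-a\|=O(m^{\min\{h,H\}/2})$. At depth $h$, either no anchor digit is fixed, or the prefix intervals have length at least $m^{\min\{h,H\}/2}$. So only $O(1)$ anchor prefixes qualify. There are at most $2^{1+\lambda_0h}=2m^{-hd_0}$ label prefixes. Local nodes thus contribute $O(m^{-hd_0})$ to the count in Assumption 3.

*Foreign courses.* Let $\delta$ be the distance from the centre of $P$ to the centre of another type. Each type with $\delta<50\sqrt{d_X}/n_T$ forms its own class. Group the other types into classes by $\lfloor\log_{1.1}\delta\rfloor$.

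Every anchor is within $1/(100n_T)$ of the centre of its type. So, for fixed $x\in P$, the quantity $\|x-a\|^2$ varies by a factor of at most $3/2$ within a class. It is of order $\delta^2$, and it is at least $4\varepsilon$ for large $T$. Two courses in one class therefore satisfy

$$4d_X\big(u(x,c)-u(x,c')\big)\le\varepsilon+\tfrac12\|x-a\|^2\le\|x-a\|^2-\varepsilon\le4d_X\Delta(x,c).$$

Thus (8) holds within a class at every depth, and we never split a class.

The *scale* of a class is the least $i\ge0$ such that $m^i\le\delta^2$ throughout the class. There are $O(1)$ classes of each scale $i$, and their gaps are of order $m^i$. At depth $i+2$, split off the classes of scale $i$ from those remaining. Separate them from each other in $O(1)$ further levels.

A node of depth $h$ with more than one class contains only scales at least $h-O(1)$. Its gaps are $O(m^h)$, which gives (8). A course with gap at most $k_1m^h$ also has scale at least $h-O(1)$, and such courses occupy $O(1)$ foreign nodes of depth $h$.

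This verifies Assumptions 1–3. The trees and dissimilarities do not depend on $\omega$.

**Regret.** Choose the hidden labels independently and uniformly, and condition on the context sequence. A round at site $(a,z)$ is *good* if it recommends $(a,\omega_{a,z})$. Every other round has gap at least $\varepsilon/(4d_X)$, because anchors are $\sqrt\varepsilon$-separated.

A round *queries* site $i=(a,z)$ if $\tilde x_t=z$ and the recommended course has anchor $a$. Each round queries at most one site. Only queries of $i$ have reward distributions that depend on $\omega_i$.

Put $n_0=\lfloor K/(3\varepsilon^2)\rfloor$. For site $i$, define:

- $t_i$, the number of arrivals at $i$;
- $G_i$, the number of good rounds at $i$;
- $W_i$, the number of queries of $i$ with a wrong label;
- $F_i$, the number of correct labels among the first $n_0$ queries of $i$.

The number $B$ of rounds that are not good equals $\sum_i(t_i-G_i)$, and it is at least $\sum_iW_i$. Therefore

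$$2B\ge\sum_i(t_i-G_i+W_i)\ge\sum_{i:\,t_i\ge n_0}(n_0-F_i).\tag{9}$$

Indeed, if $i$ has at least $n_0$ queries, then $W_i\ge n_0-F_i$. Otherwise $G_i\le F_i$.

Fix all hidden labels except $\omega_i$. Stop after the $n_0$-th query of $i$, or at time $T$. Let $N_y$ count the queries of $i$ with label $y$ up to this stop. Write $\mathbb P_y$ for the law when $\omega_i=y$, and $\mathbb P_0$ for the law when site $i$ has no bump.

Each affected observation has Kullback–Leibler divergence at most $(\varepsilon/4)^2\cdot\frac{16}3=\varepsilon^2/3$. The chain rule and Pinsker's inequality give

$$\mathbb E_yN_y\le\mathbb E_0N_y+n_0\sqrt{\varepsilon^2\,\mathbb E_0N_y/6}.$$

Average over $y$ and use $\sum_yN_y\le n_0$. This yields

$$\mathbb EF_i\le n_0\Big(\frac1K+\sqrt{\frac{\varepsilon^2n_0}{6K}}\Big)\le\frac34n_0 .$$

By (6), we can fix $C_2$ so that $T\ge2Mn_0$. Chebyshev's inequality then gives $\mathbb P(t_i\ge n_0)\ge1/2$ for large $T$. By (9), $\mathbb EB\ge Mn_0/16$. The regret averaged over $\omega$ is thus at least

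$$\frac{\varepsilon Mn_0}{64d_X}\asymp\varepsilon^{-e-1}\asymp T^{\gamma(e)} .$$

Some choice of $\omega$ has regret at least this average. □

### B. Regret Comparison

Theorems 1 and 3(b) determine the minimax regret over all the permitted type structures, within a factor $\ln T$. Table I compares it with the earlier bounds. Its last column uses the feature counts $d_X=10$ and $d_C=8$ of [1], with the illustrative values $\alpha=2$ and $d_0=4$.

TABLE I: Theoretical Comparison

| Method | Effective dimension | Example exponent of $T$ |
|---|---|---|
| CHT [1] | $d_C+1+d_X/\alpha$ | $15/16$ |
| Contextual zooming [6] | $d_0+d_X/\min\{\alpha,1\}$ | $15/16$ |
| Fixed net with local polynomials | $d_C+d_X/\alpha$ | $14/15$ |
| PCHT (Theorem 1) | $\kappa$ in (1) | $10/11$ |
| Lower bound (Theorem 3) | $\kappa$ in (1) | $10/11$ |

For one shared tree, put $k=\min\{2(d_C-d_0),d_X\}$. There are three cases.

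1. If $\alpha\le2$ or $k$ is an integer, the optimal effective dimension is again $\kappa$. Take $j=0$ or $j=k$ in (5).
2. If $\alpha>2$ and $0<k<1$, the optimal exponent is $\gamma(\kappa_1)<\gamma(\kappa)$. This follows from Theorem 2 and the terms $j=0,1$ in (5). Together with the first case, it settles $d_X=1$ completely.
3. If $\alpha>2$ and $k>1$ is not an integer, we do not determine the shared-tree exponent. The effective dimension lies between $\kappa_2$ and $\kappa$. The terms $j=\lfloor k\rfloor,\lceil k\rceil$ show that $\kappa-\kappa_2\le(1-2/\alpha)/\alpha\le1/8$.

When $k=d_X$ and $\alpha\ge2$, the shared-tree construction can use $j=d_X$. Its rewards are then quadratic polynomials in the context. Hence no further smoothness can reduce the effective dimension below $d_0+d_X/2$.

## VI. Conclusion

This paper determined the minimax regret exponent of contextual course trees in terms of context smoothness, context dimension, course dimension and near-optimality dimension. PCHT attains it without knowing the last of these. Up to order two, the gains from smoothness and from zooming combine in full. Beyond order two, the movement of the optimal course with the context limits the gain. The fractional shared-tree case in Section V remains open, as does the necessity of the logarithmic factor.
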